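\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\vecn}{\mathfrak n}
\newcommand{\vecm}{\mathfrak m}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[The classification of minimal shallow ReLU networks]
{A short proof of the classification of minimal shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Shallow networks, ReLU activation, minimal width, sparse representations}
\subjclass[2020]{Primary 68T07; Secondary 26B40}

\begin{abstract}
Dereich and Kassing proved that a function with $n$ breaklines which is realized by a shallow ReLU network needs $n$, $n+1$ or $n+2$ neurons, and they listed all of its minimal representations. We give a one-page proof of the complete theorem. Up to scaling and permutation, a minimal representation is determined by its set of oriented hyperplanes, and a single span condition decides which sets represent the function. The three cases and their parametrizations are read off from this condition without solving for any weights. We also give a short proof of the second result of Dereich and Kassing, the representability of continuous piecewise affine functions with transversal breaklines.
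\end{abstract}

\maketitle

\section{Introduction}

A loss that depends only on the function computed by a neural network is constant on the set of all parameters computing a given function. The shape of this set therefore matters for the analysis of training. For ReLU networks with one hidden layer it can be non-trivial even if the number of neurons is as small as possible and rescalings and permutations are ignored. For example, write $t^+=\max(t,0)$ and consider on $\R^2$ the functions
$$
x_1^+,\qquad |x_1|=x_1^++(-x_1)^+,\qquad x_1^++x_2=x_1^++(x_2-r)^+-(r-x_2)^++r .
$$
All three bend along the same line. They need one, two and three neurons, respectively, and the last representation contains a free parameter $r\in\R$.

Dereich and Kassing \cite[Theorem~3.2]{DK22} settled the general case. A representable function with $n$ breaklines needs $n$, $n+1$ or $n+2$ neurons, algebraic conditions separate the three cases, and in each case the minimal representations are in bijection with an explicit set. Their proof builds four families of networks. For each family it solves for the output weights and the bias, checks that different indices give different networks, and shows by a converse argument that no network was missed.

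In this article we prove the same theorem, with the same bijections, without these constructions. The idea is to forget the output weights. A minimal network is a sparsest expansion of the function in ReLU units, and a sparsest expansion is determined by the set of units that it uses. This replaces the separate injectivity and surjectivity arguments. It also rules out repeated neurons and vanishing weights. What remains is to decide when the function lies in the span of a given set of units, and one condition, (\ref{eq:crit}) below, does so in all cases.

The ingredients are not new. The linear independence of the terms of a sparsest expansion is a standard fact in sparse approximation (see \cite{FR13} for background). Linear independence of units is also the basis of Sussmann's work \cite{Sus92} on minimal $\tanh$ networks. Our only analytic tool is Lemma~\ref{le:kink}, which says that a kink can be cancelled only by a neuron on the same hyperplane. Versions of it appear in \cite{HLXZ20, PTS20, DK22, YZ23, XX25, Ram26}, and we include its short proof. The normal form (\ref{eq:normal}) and the vectors $a_\sigma$, which are needed to state the theorem, are those of \cite{DK22}. No result from the literature is assumed in the proofs.

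The closest later work is that of Lindsey \cite[Theorem~B]{Lin26}, who determines the minimal width for vector-valued outputs by grouping neurons according to their hyperplanes. The span of the normals of the doubly used breaklines, which enters (\ref{eq:crit}), also enters her formula. That theorem recovers the neuron count of \cite{DK22} but does not list the minimal networks. We derive her formula in Remark~\ref{rem:vector}. Xia and Xu \cite[Theorem~2.1]{XX25} characterize when a given network can be made smaller, through a case distinction on the number of doubly used hyperplanes. Ramakrishnan \cite{Ram26} describes the equivalences that relate shallow networks with the same response. To our knowledge, the original argument has so far been the only proof of the complete classification.

The second result of Dereich and Kassing \cite[Theorem~4.3]{DK22} states that a continuous piecewise affine function is representable if its breaklines meet transversally. In Section~\ref{sec:rep} we deduce it from the same lemma.

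\section{Networks and effective tuples}

We fix the input dimension $d\ge1$. A \emph{network} with $m$ neurons consists of $w_k^1\in\R^d$ and $b_k^1,w_k^2\in\R$ for $k=1,\dots,m$, together with $b^2\in\R$. Its \emph{response} is the function
$$
\R^d\ni x\mapsto b^2+\sum_{k=1}^m w_k^2\,(w_k^1\cdot x+b_k^1)^+ .
$$
We write $\cF$ for the set of all responses. A network is \emph{minimal} if no network with fewer neurons has the same response.

Let $\cL$ be the set of affine functions $\ell:\R^d\to\R$ with $|\nabla\ell|=1$. Every hyperplane is the zero set of exactly two elements $\pm\ell$ of $\cL$, and these satisfy
\begin{equation}\label{eq:flip}
\ell^+-(-\ell)^+=\ell .
\end{equation}
A neuron with $w_k^2w_k^1=0$ is constant and can be absorbed into $b^2$. Any other neuron contributes $c\,\ell^+$ to the response, where
$$
\ell(x)=\frac{w_k^1\cdot x+b_k^1}{|w_k^1|}\qquad\text{and}\qquad c=|w_k^1|\,w_k^2 .
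$$
Accordingly, an \emph{effective tuple} with $m$ neurons is a list of $m$ pairs $(\ell,c)\in\cL\times(\R\setminus\{0\})$ together with a constant $b^2$. Its response is $b^2$ plus the sum of the $m$ functions $c\,\ell^+$.

From each pair of opposite unit vectors we select one, by any fixed rule, and call it \emph{positive}. Every $\ell\in\cL$ then has a unique form $\ell(x)=\sigma(\vecn\cdot x-o)$ with a positive unit vector $\vecn$, an offset $o\in\R$ and an orientation $\sigma\in\{\pm1\}$. The effective tuples of \cite{DK22} are the ones above, with each $\ell$ recorded as $(\vecn,o,\sigma)$.

\section{Classification of minimal representations}

We begin with the lemma on the cancellation of kinks, then introduce the data attached to a function $f\in\cF$, and finally state and prove the classification.

\begin{lemma}\label{le:kink}
Let $g=\sum_{\ell\in\cL}c_\ell\,\ell^+$, where only finitely many $c_\ell\in\R$ are non-zero. If $g$ is affine near a zero of $\ell\in\cL$, then $c_\ell+c_{-\ell}=0$.
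\end{lemma}

\begin{proof}
The functions $\ell'\neq\pm\ell$ with $c_{\ell'}\ne0$ vanish on finitely many hyperplanes different from $\{\ell=0\}$. After moving the given zero slightly within $\{\ell=0\}$, we may assume that it lies on none of them. By (\ref{eq:flip}), $g-(c_\ell+c_{-\ell})\ell^+$ is affine near this point. So is $g$, but $\ell^+$ is not.
\end{proof}

By (\ref{eq:flip}), every $f\in\cF$ can be written as
\begin{equation}\label{eq:normal}
f(x)=\sum_{j=1}^n\Delta_j\,\ell_j^+(x)+a\cdot x+b,\qquad \ell_j(x)=\vecn_j\cdot x-o_j,
\end{equation}
with positive unit vectors $\vecn_j$, pairwise distinct $\ell_j$ and $\Delta_j\neq0$. Lemma~\ref{le:kink}, applied to the difference of two such expressions, shows that (\ref{eq:normal}) is unique up to the order of the terms. The hyperplanes $\{\ell_j=0\}$ are the \emph{breaklines} of $f$ and the $\Delta_j$ are its \emph{kinks}. For $\sigma\in\{\pm1\}^n$, another use of (\ref{eq:flip}) gives
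\begin{equation}\label{eq:sigma}
f(x)=\sum_{j=1}^n\Delta_j\,(\sigma_j\ell_j)^+(x)+a_\sigma\cdot x+\mathrm{const},\qquad a_\sigma:=a+\sum_{j:\sigma_j=-1}\Delta_j\vecn_j .
\end{equation}
Let $J$, $J(\vecn)$ and $J(\vecn,\vecn')$ be the sets of those $\sigma\in\{\pm1\}^n$ for which $a_\sigma$ lies in $\{0\}$, in $\R\vecn$ and in $\R\vecn+\R\vecn'$, respectively. We fix a total order $<$ on the set $\{\vecn_1,\dots,\vecn_n\}$.

\begin{theorem}[{\cite[Theorem~3.2]{DK22}}]\label{thm:main}
Let $f\in\cF$ be non-affine, with normal form (\ref{eq:normal}). Let $m$ be the number of neurons of a minimal network for $f$, and let $M$ be the set of effective tuples with $m$ neurons and response $f$, modulo permutation of the neurons.
\begin{enumerate}
\item[(i)] If $J\ne\emptyset$, then $m=n$ and $M$ is in bijection with $J$.
\item[(ii)] If $J=\emptyset$ and $J(\vecn_j)\neq\emptyset$ for some $j$, then $m=n+1$ and $M$ is in bijection with
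$$
\{(\sigma,j):\sigma\in J(\vecn_j),\ \sigma_j=1\}.
$$
\item[(iii)] If $J(\vecn_j)=\emptyset$ for all $j$, then $m=n+2$ and $M$ is in bijection with the disjoint union of $\{\pm1\}^n\times\R$ and
$$
\{(\sigma,i,j):\vecn_i<\vecn_j,\ \sigma\in J(\vecn_i,\vecn_j),\ \sigma_i=\sigma_j=1\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
For a finite set $T\subset\cL$, let $V(T)$ be the linear span of the constant function $1$ and the functions $\ell^+$, $\ell\in T$. We call $T$ a \emph{carrier} if $f\in V(T)$, and a \emph{smallest carrier} if no carrier has fewer elements.

\smallskip
\emph{Step 1: $M$ is in bijection with the set of smallest carriers.}
A network for $f$ with $k$ neurons yields a carrier with at most $k$ elements, and a carrier with $k$ elements yields a network for $f$ with $k$ neurons. Hence the smallest carriers have $m$ elements, and the functions $\ell$ in any tuple from $M$ form a smallest carrier. Conversely, let $T$ be a smallest carrier. Then $1$ and the $\ell^+$, $\ell\in T$, are linearly independent, and each $\ell^+$ has a non-zero coefficient in $f$, since otherwise an element of $T$ could be dropped. So $T$ comes from exactly one element of $M$.

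\smallskip
\emph{Step 2: a criterion for carriers.}
If $f=\mathrm{const}+\sum_\ell c_\ell\,\ell^+$, then (\ref{eq:normal}) and Lemma~\ref{le:kink} give $c_{\ell_j}+c_{-\ell_j}=\Delta_j\ne0$. Thus every carrier contains one of the sets
$$
T_\sigma:=\{\sigma_1\ell_1,\dots,\sigma_n\ell_n\},\qquad\sigma\in\{\pm1\}^n .
$$
By (\ref{eq:sigma}), a finite set $T\supset T_\sigma$ is a carrier if and only if $x\mapsto a_\sigma\cdot x$ belongs to $V(T)$. By Lemma~\ref{le:kink}, the affine functions in $V(T)$ are exactly the linear combinations of $1$ and the differences $\ell^+-(-\ell)^+=\ell$ with $\ell,-\ell\in T$. Therefore
\begin{equation}\label{eq:crit}
T\supset T_\sigma\text{ is a carrier}\quad\Longleftrightarrow\quad a_\sigma\in\spann\{\nabla\ell:\ \ell\in T\text{ and }-\ell\in T\}.
\end{equation}

\smallskip
\emph{Step 3: the smallest carriers.}
By (\ref{eq:crit}), $T_\sigma\cup\{\ell,-\ell\}$ is a carrier whenever $a_\sigma\in\R\nabla\ell$, so $m\le n+2$. Write a smallest carrier as a disjoint union $T=T_\sigma\cup E$, where $\sigma_j=1$ if and only if $\ell_j\in T$. This convention makes $(\sigma,E)$ unique. We have $|E|\le2$, and every $\ell\in E$ satisfies $-\ell\in T$, since otherwise (\ref{eq:crit}) would allow us to drop it. This leaves the following candidates, for which the last column restates (\ref{eq:crit}):
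$$
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ll|l}
|T| & E & & T\text{ is a carrier iff}\\ \hline
n   & \emptyset & & \sigma\in J\\
n+1 & \{-\ell_j\}, & \sigma_j=1 & \sigma\in J(\vecn_j)\\
n+2 & \{-\ell_i,-\ell_j\}, & i\neq j,\ \sigma_i=\sigma_j=1 & \sigma\in J(\vecn_i,\vecn_j)\\
n+2 & \{\ell,-\ell\}, & \ell\neq\pm\ell_1,\dots,\pm\ell_n & a_\sigma\in\R\nabla\ell
\end{array}
$$
The smallest carriers are the carriers of least size in this table, so the first two rows give (i) and (ii).

In case (iii), no $a_\sigma$ lies on a line $\R\vecn_j$. In particular $a_\sigma\neq0$, because $n\ge1$. So the first two rows contain no carrier. A carrier in the third row must have $\vecn_i\ne\vecn_j$, and requiring $\vecn_i<\vecn_j$ lists it exactly once. In the fourth row, let $\vecm_\sigma$ be the positive unit vector in $\R a_\sigma$. It differs from all $\vecn_j$. Hence the carriers in this row are given by $\ell(x)=\vecm_\sigma\cdot x-r$, one for each $(\sigma,r)\in\{\pm1\}^n\times\R$.
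\end{proof}

\begin{rem}[The weights]\label{rem:weights}
The tuple that belongs to a smallest carrier $T=T_\sigma\cup E$ is easily recovered. Write $a_\sigma=\sum_\ell\delta_\ell\nabla\ell$, where the sum has one term for each pair $\{\ell,-\ell\}\subset T$. Then (\ref{eq:flip}) and (\ref{eq:sigma}) give
$$
f=\sum_{j=1}^n\Delta_j(\sigma_j\ell_j)^++\sum_\ell\delta_\ell\bigl(\ell^+-(-\ell)^+\bigr)+\mathrm{const}.
$$
Collecting equal terms produces the four families of networks constructed in \cite{DK22}, so the bijections are the same as there.
\end{rem}

\begin{rem}[The role of the input dimension]
For $d=1$ we have $J(\vecn_1)=\{\pm1\}^n$, so $n+1$ neurons always suffice. For $d\geq2$ the function $x_1^++x_2$ has $n=1$, $\vecn_1=\pm e_1$ and $a_\sigma\in e_2+\R e_1$, so case (iii) occurs.
\end{rem}

\begin{rem}[The set of minimal networks]
Sending a network without constant neurons to its effective tuple and its scales $(|w_1^1|,\dots,|w^1_m|)$ is a diffeomorphism onto
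$$
\bigl(\cL\times(\R\setminus\{0\})\bigr)^m\times\R\times(0,\infty)^m .
$$
A smallest carrier from the first three rows of the table gives $m!$ ordered tuples. In case (iii), the fourth row gives $m!$ straight lines of ordered tuples for each $\sigma$, because the tuple in Remark~\ref{rem:weights} depends affinely on $r$. These finitely many points and lines are closed and pairwise disjoint. Hence the connected components of the set of minimal networks for $f$ are smooth submanifolds. There are $m!$ components of dimension $m$ for each smallest carrier in the first three rows, and in case (iii) there are $m!\,2^n$ further components of dimension $m+1$. This is the count in \cite[Remark~3.5]{DK22}.
\end{rem}

\begin{rem}[Several outputs]\label{rem:vector}
For a response $f:\R^d\to\R^p$, call $T$ a carrier if every component of $f$ lies in $V(T)$. Lemma~\ref{le:kink} and Steps 1 and 2 hold unchanged with coefficients in $\R^p$. The vector $a_\sigma$ becomes a $p\times d$ matrix $A_\sigma$, and (\ref{eq:crit}) is required of each of its rows. A smallest carrier thus consists of a set $T_\sigma$, the functions $-\sigma_j\ell_j$ for $j$ in some $I\subset\{1,\dots,n\}$, and pairs $\pm\ell$ on new hyperplanes. The normals of these pairs can be chosen freely, and together with $U_I=\spann\{\vecn_j:j\in I\}$ they must span a space containing the rows of $A_\sigma$. The least possible number of pairs is therefore $\rank(A_\sigma|_{U_I^\perp})$, so
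$$
m=n+\min_{\sigma,I}\bigl(|I|+2\rank(A_\sigma|_{U_I^\perp})\bigr).
$$
This is the width formula of \cite[Theorem~B]{Lin26}.
\end{rem}

\section{Piecewise affine functions with transversal breaklines}\label{sec:rep}

This section is independent of Theorem~\ref{thm:main}. As in \cite{DK22}, the task is to show that the kink of a function is constant along each breakline, which is the consistent variation property of Chua and Deng \cite{CD88}. We obtain it from a separation of variables in local coordinates, which replaces the comparison of gradients on neighbouring cells.

Let $S_1,\dots,S_n$ be distinct hyperplanes in $\R^d$ and put $\rho(x)=\{j:x\in S_j\}$. The connected components of $\R^d\setminus\bigcup_jS_j$ are called \emph{cells}. The hyperplanes are \emph{transversal} if, for every $x$, the normals of the $S_j$ with $j\in\rho(x)$ are linearly independent. Equivalently, $\bigcap_{j\in\rho(x)}S_j$ has dimension $d-|\rho(x)|$ whenever $\rho(x)\neq\emptyset$.

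\begin{theorem}[{\cite[Theorem~4.3]{DK22}}]
Let $S_1,\dots,S_n$ be transversal, and let $f:\R^d\to\R$ be continuous and affine on every cell. Then $f$ is the response of a network with $n+2$ neurons.
\end{theorem}

\begin{proof}
Write $S_j=\{\ell_j=0\}$ with $\ell_j\in\cL$ and fix $x\in\R^d$. By transversality, the functions $\ell_j$, $j\in\rho(x)$, can be completed to an affine coordinate system $y=(y_1,\dots,y_d)$ with origin $x$. In these coordinates, let $Q$ be an open cube centred at $0$ that meets no $S_j$ with $j\notin\rho(x)$. By continuity, $f$ is affine on each of the sets
$$
Q\cap\{\sigma_j\ell_j\ge0\text{ for all }j\in\rho(x)\},\qquad\sigma\in\{\pm1\}^{\rho(x)}.
$$
For $y\in Q$, one of these sets contains all the points $0,y,y_1e_1,\dots,y_de_d$. Hence
$$
f(y)-f(0)=\sum_{i=1}^d\bigl(f(y_ie_i)-f(0)\bigr).
$$
The $i$th summand is a linear combination of $y_i$ and $y_i^+$ if $y_i$ is one of the $\ell_j$, and it is a multiple of $y_i$ otherwise. So there are numbers $\Delta_j(x)$, $j\in\rho(x)$, such that
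$$
f-\sum_{j\in\rho(x)}\Delta_j(x)\,\ell_j^+\quad\text{is affine on }Q.
$$

If $z\in Q\cap S_j$, then Lemma~\ref{le:kink}, applied to the difference of the sums obtained for $x$ and for $z$, gives $\Delta_j(z)=\Delta_j(x)$. Thus $\Delta_j(\cdot)$ is locally constant on the connected set $S_j$ and equals a constant $\Delta_j$. It follows that $f-\sum_{j=1}^n\Delta_j\ell_j^+$ is affine near every point, and hence affine on $\R^d$. By (\ref{eq:flip}), two more neurons and the bias represent this remainder.
\end{proof}

\end{document}
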